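# Minimax Regret of Adversarial Convex Bandits at Every Hidden Rank: A Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex loss often depends on a $d$-dimensional decision only through $K$ unknown linear outputs. In the adversarial bandit setting, the optimal regret for such losses is known for $K=1$. For $K\ge2$, the best available guarantee is the general bound $\tilde O(d^{3/2}\sqrt n)$ over $n$ rounds, which ignores the rank. We determine the minimax regret on ellipsoids for every $K$. For $n\ge d^4$ and up to logarithmic factors, it is

$$\big(d+(dK)^{2/3}+K^{3/2}\big)\sqrt n ,$$

with transitions at $K=d^{1/2}$ and $K=d^{4/5}$. The main contribution is the upper bound. It starts from a principle of sensitivity-aware PAC-Bayesian analysis: a model with $K$ outputs is sensitive in at most $K$ directions, so a Gaussian perturbation needs to be narrow only there. In a bandit problem these directions are hidden. We select a substitute subspace of dimension $\tilde O(K)$ by minimizing a description length, and explore its complement at two scales. Curvature that the subspace misses is then converted into information about the hidden matrix.

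## I. Introduction

In bandit convex optimization, a learner repeatedly chooses a point in a convex set and observes only the value of a convex loss at that point [1], [2]. Regret of order $\sqrt n$ is attainable [3], [4], so attention has turned to the dependence on the dimension. The bound $\tilde O(d^{5/2}\sqrt n)$ of [5] was recently improved to $\tilde O(d^{3/2}\sqrt n)$ [6]. In the other direction, Rajaraman and Han [7] proved a lower bound of order $d^{4/3}\sqrt n$ for a fixed noisy loss. A high-probability lower bound of order $d^{3/2}\sqrt n/\log d$, built on the hidden-minimizer functions of [9], is reported in [8] and attributed there to mt0-svg.

These rates concern losses that vary in all directions. Many decisions act through a few outputs, giving losses $f_t(x)=\psi_t(Ax)$ with an unknown matrix $A$ of rank $K$. Lattimore [10] settled the case $K=1$, where the regret is $\tilde O(d\sqrt n)$. Saha et al. [11] treated a known scalar output and proposed vector outputs as a further direction. The specific loss family of [7] is examined in [12], including versions with fewer outputs, where a threshold at $\sqrt d$ outputs also appears. To our knowledge, the regret for arbitrary adversarial losses of rank $K\ge2$ has remained open.

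Three obstacles stand in the way. First, the proof in [10] uses the ordering of the real line, and fails for two outputs. Second, $Az$ has description length $\tilde O(K)$ for a comparator $z$, but the learner's estimate of $A$ keeps moving. The projection of $z$ on that estimate may therefore have to be learned many times. Third, $A$ has $dK$ parameters, and learning it at the same scale as $z$ is too expensive.

Our starting point is the generalization analysis of Liang, Yi, Wen and Jin [13], which builds on [14]. They observe that the output Jacobian of a $K$-class network has rank at most $K$, and they align an anisotropic Gaussian with it. We use this design principle, but none of their theorems. The contributions are as follows.

- **Sensitivity subspaces for a hidden matrix.** We construct subspaces of dimension $\tilde O(K)$ outside which no direction is predictably sensitive. They may change in every round. Even so, the total information gained about the comparator's coordinates in them is $\tilde O(K)$.
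- **A rank-dependent upper bound.** Exploring with two anisotropic Gaussians per subspace gives regret $\tilde O((d+(dK)^{2/3}+K^{3/2})\sqrt n)$ against adaptive adversaries.
- **Optimality at every rank.** We give complete proofs that all three terms are necessary, adapting the constructions of [7] and [9].

Section II fixes the setting. Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Gamma^2=x^T\Gamma x$. The closed unit ball of $\mathbb R^d$ is $\mathcal B$, and $G$ is a standard Gaussian vector in $\mathbb R^d$. For a measure $\pi$, let $\pi f=\int f\,d\pi$. The letter $C$ denotes universal constants, and $\tilde O,\tilde\Theta$ hide powers of $\log n$. Throughout, $n\ge\max\{d,2\}$ and

$$L=40\log n,\qquad \delta=e^{-L/2}=n^{-20},\qquad b=2\sqrt L,\qquad \Lambda=n^7 .$$

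### A. Convex Bandits of Hidden Rank $K$

Let $1\le K\le d$. The adversary first fixes $A\in\mathbb R^{K\times d}$, whose rows may be taken orthonormal. In round $t$ it chooses a convex loss

$$f_t:\mathcal B\to[0,1],\qquad f_t(x)=\psi_t(Ax),$$

as a function of the earlier actions. The learner knows only $(n,d,K)$. It plays $X_t\in\mathcal B$ and observes $f_t(X_t)$. As in [10], the comparator is outside the expectation:

$$\mathfrak R_n(d,K)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{z\in\mathcal B}\ \mathbb E\sum_{t=1}^n\big[f_t(X_t)-f_t(z)\big].$$

An adversary that ignores the actions is *oblivious*. An affine change of variables replaces $\mathcal B$ by any ellipsoid.

### B. Background of Information-Theoretic Regret Analysis

**Finite Bayesian games.** Call a function *regular* if it is convex and smooth on the whole space, maps the unit ball into $[0,1]$, has bounded derivatives of every positive order, and has gradient and Hessian norms at most $\Lambda$.

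A *finite game* has a set $\mathcal Z\subset(1-n^{-4}/2)\mathcal B$ of comparators and a set $\mathcal A$ of $K\times d$ matrices with orthonormal rows, where

$$\log|\mathcal Z|\le CdL,\qquad \log|\mathcal A|\le CdKL .$$

An *environment* consists of $z\in\mathcal Z$, $A\in\mathcal A$, and a rule mapping past actions to a regular $\psi_t$. It is drawn from a known, finitely supported prior. The learner sees only a Bernoulli variable $Y_t$ with mean $f_t(X_t)$. Passing to Bayesian games in this way follows [3], [5], [15].

**Information and variance.** When we discuss a single round, all expectations are conditional on the past. Put $\bar f=\mathbb Ef_t$ and $f_\zeta=\mathbb E[f_t\mid\zeta]$ for a function $\zeta$ of the environment. These functions are regular. For $x\in\mathcal B$, Pinsker's inequality gives

$$I(\zeta;Y_t\mid\zeta',X_t=x)\ \ge\ 2\,\mathbb E\big(f_{\zeta,\zeta'}(x)-f_{\zeta'}(x)\big)^2. \tag{1}$$

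**Gaussian derivatives.** Let $\gamma=\mathcal N(\mu,S^2)$ with $S\succ0$. Define

$$g(f)=S\,\gamma(\nabla f),\qquad H(f)=S\,\gamma(\nabla^2f)\,S .$$

Bessel's inequality for the Hermite polynomials gives, for any difference $h$ of regular functions,

$$\|g(h)\|^2+\tfrac12\|H(h)\|_F^2\le\gamma(h^2). \tag{2}$$

### C. The Sensitivity Framework

In [13], the sensitivity matrix is a multiple of the projector onto the $K$ leading right singular vectors of the output Jacobian. The Gaussian covariance is contracted along these vectors, and only $K$ eigenvalues enter the resulting log-determinant cost.

Here the output Jacobian is the unknown matrix $A$. Suppose the learner treats some subspace as sensitive, and let $\Pi$ project onto its orthogonal complement. We measure what is missed by the *residual sensitivity matrix*

$$Q_A=\Pi A^T\big(\delta^2I_K+A\Pi A^T\big)^{-1}A\Pi .$$

This is a regularized projector onto the row space of $A\Pi$. A singular value decomposition of $A\Pi$ shows that

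$$0\preceq Q_A\preceq\Pi,\qquad \|Q_A\|_F\le\sqrt K,\qquad A(\Pi-Q_A)A^T\preceq\delta^2I_K. \tag{3}$$

The analysis has three steps: 1) choose the subspace so that the posterior mean of $Q_A$ is small; 2) align the exploration with that subspace; 3) charge the curvature outside it to information about $A$.

## III. Minimax Regret Bounds

We give four lemmas and then the main results. The first lemma is a routine reduction.

**Lemma 1 (Reduction to finite games).** *If every finite game admits a policy with Bayesian regret at most $\mathcal R$, then $\mathfrak R_n(d,K)\le\mathcal R+C$.*

*Proof.* See Appendix A.

**Lemma 2 (Second-order perturbation bound).** *Let $f$ be regular, let $\mu,z\in\mathcal B$, and let $\gamma=\mathcal N(\mu,S^2)$ with $S\succ0$ and $\|S\|_F\le1$. Put $y=S^{-1}(z-\mu)$. For every $w$ with $\|w\|\le1$,*

$$\gamma f-f(z)\le-\langle g(f),y\rangle+2\operatorname{Tr}H(f)-\frac1b\,w^TH(f)\,y+C\Lambda\delta^2 .$$

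*Proof.* See Appendix B.

**Remark 1.** This is a variant of the Gaussian quadratic surrogates in [17]. The trace is the cost of perturbing. The term containing $w$ repays that cost along directions in which the comparator is far from $\mu$. □

We next define the optimization problem that selects the subspaces. A *sensitivity model* $\mathfrak m$ consists of:

- a matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns, where $0\le k\le d$;
- a map $u$ from $\mathcal Z$ to the grid $(\delta\mathbb Z\cap[-1,1])^k$ with $\|u(z)-U^Tz\|_\infty\le\delta$;
- a probability mass function $p$ on this grid;
- a vector $c\in\mathbb R^k$, a $k\times k$ matrix $\Gamma\succ0$, and a number $\sigma>0$.

Write $\Pi=I-UU^T$, $u=u(z)$ and $v=\Pi z$. The cost of describing $(z,A)$ is

$$\begin{aligned}\ell_{\mathfrak m}(z,A)={}&\log\frac1{p(u)}+\Big[\|u-c\|_\Gamma^2+\operatorname{Tr}(\delta^2\Gamma)-\log\det(\delta^2\Gamma)\Big]\\&+8LK\Big[\frac{\|v\|^2+\delta^2}{\sigma^2}+\log\frac{\sigma^2}{\delta^2}\Big]+8L\log\det\big(I_K+\delta^{-2}A\Pi A^T\big).\end{aligned} \tag{4}$$

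The *trivial model* has $k=0$ and $\sigma=1$. Set

$$D=24KL^2,\qquad M=\lceil\log_2n\rceil,\qquad \rho^2=3MD .$$

To handle heavy-tailed posteriors we use several models at once. For a law $\nu$ of $(z,A)$, define

$$\Phi(\nu)=\min\ \mathbb E_\nu\big[\ell_{\mathfrak m_{\iota(z)}}(z,A)+2D\,\iota(z)\big]. \tag{5}$$

The minimum is over labelings $\iota:\mathcal Z\to\{1,\dots,M+1\}$ and models $\mathfrak m_1,\dots,\mathfrak m_M$. The model $\mathfrak m_{M+1}$ is always trivial.

**Lemma 3 (Low-rank sensitivity subspaces).** *The minimum in (5) is attained, and $2D\le\Phi\le3D$. Fix a minimizer, let $q_i=\mathbb P(\iota=i)$, and let $\mathbb E_i$ denote expectation given $\iota=i$. Then $q_{M+1}\le1/n$. For each $i\le M$ with $q_i>0$, the model $\mathfrak m_i$ satisfies the following.*

1. *Given $\iota=i$, the law of $u$ is $p$. Also $c=\mathbb E_iu$, $\Gamma^{-1}=\operatorname{Cov}_i(u)+\delta^2I$ and $\sigma^2=\mathbb E_i\|v\|^2+\delta^2$.*
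2. *Almost surely on $\{\iota=i\}$, $\ k+\|u-c\|_\Gamma^2\le\rho^2$.*
3. *$\mathbb E_iQ_A\preceq\frac14\Pi$ and $\mathbb E_ivv^T\preceq\frac{\sigma^2}{4K}\Pi$.*

*If $\nu$ and $\nu'$ are the posteriors before and after round $t$, then for every $x\in\mathcal B$,*

$$I(u;Y_t\mid\iota,X_t=x)\le\Phi(\nu)-\mathbb E[\Phi(\nu')\mid X_t=x], \tag{6}$$

*where $u$ is computed in the model $\mathfrak m_{\iota(z)}$.*

*Proof.* See Appendix C.

**Remark 2.** Concave potentials were used in place of entropy in [16]. The useful feature of (5) is its range $\tilde O(K)$. Changing the subspace creates new uncertainty about $u$, but the other terms of (5) have to pay for it. □

Increasing $K$ enlarges the class of losses, so for the upper bound we may assume $K\ge\sqrt d$. Put

$$r=(d/K^2)^{1/3}\le1,\qquad \kappa=16b\rho^2 .$$

For a label $i\le M$ with $q_i>0$, and for $0<\tau\le1$, define

$$\mu=Uc+\mathbb E_iv,\qquad S_\tau=\frac1{16b}\Big(\frac1\rho U\Gamma^{-1/2}U^T+\frac{\tau\sigma}{\sqrt d}\Pi\Big),\qquad \gamma_\tau=\mathcal N(\mu,S_\tau^2),$$

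$$\pi_i=\Big(1-\frac r2\Big)\gamma_r+\frac r2\,\gamma_1. \tag{7}$$

In each round, the policy solves (5) for the current posterior, draws a label $i$ with probability $q_i$, and samples from $\pi_i$. It plays $0$ instead if $i=M+1$ or if the sample falls outside $\mathcal B$.

**Lemma 4 (One-round regret with two-scale exploration).** *Define the functions*

$$V_1=\mathbb E(f_{\iota,u}-f_\iota)^2,\qquad V_2=\mathbb E(f_z-\bar f)^2,\qquad V_3=\mathbb E(f_{z,A}-\bar f)^2,$$

*and let $V=\kappa^2V_1+b^2d\,r^{-2}V_2+KrV_3$. The policy above satisfies*

$$\mathbb E\big[f_t(X_t)-f_t(z)\big]\le C\sqrt{M\,\mathbb EV(X_t)}+C/n .$$

*Proof.* See Appendix D.

These lemmas give the main result.

**Theorem 1 (Upper bound).** *For $1\le K\le d$ and $n\ge\max\{d,2\}$,*

$$\mathfrak R_n(d,K)\le C\big(d+(dK)^{2/3}+K^{3/2}\big)\sqrt n\,\log^5n .$$

*Proof.* See Appendix E.

**Remark 3.** Up to logarithms, the squared regret divided by $n$ is a sum of three products.

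| Unknown | Weight in $V$ | Total information |
|---|---|---|
| Sensitive coordinates $u$ | $K^2$ | $K$ |
| Comparator $z$ | $d/r^2$ | $d$ |
| Pair $(z,A)$ | $Kr$ | $dK$ |

The choice of $r$ balances the last two rows. Using one scale, $r=1$, would give the weaker bound $\tilde O((d+K\sqrt d)\sqrt n)$. A similar trade-off between rare large queries and frequent small ones appears in [7] for one parametric family. Theorem 1 attains it for all adversarial convex links. □

**Remark 4.** Theorem 1 improves the general bound of [6] by a power of $d$ whenever $K\le d^{1-\epsilon}$ for a fixed $\epsilon>0$. On ellipsoids, it recovers the rate of [10] at $K=1$ and that of [6] at $K=d$. Those two results cover all convex bodies. □

**Theorem 2 (Lower bounds).** *There are universal constants $c_1,n_0>0$ such that the following hold for $n\ge\max\{d^4,n_0\}$.*

1. *An oblivious adversary can force regret $c_1d\sqrt{n/\log n}$.*
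2. *If $K\ge8$, an oblivious adversary can force regret $c_1(dK)^{2/3}\sqrt{n/\log n}$.*
3. *If $K\ge b^6$, an adaptive adversary can force regret $c_1K^{3/2}\sqrt n/\log n$, even when $A$ is known.*

*Proof.* See Appendix F.

**Remark 5.** We claim no novelty for these hard instances. Part 1 is the classical linear bound [18]. Part 2 is a rectangular version of the construction in [7] (see also [12]), and it uses the posterior Fisher matrix and the anti-concentration idea of [7]. Part 3 uses hidden minimizers [9], and is a counterpart in expectation of the bound reported in [8]. We prove all three so that the upper and lower bounds refer to the same game. □

**Corollary 1 (Minimax regret).** *For $n\ge\max\{d^4,n_0\}$,*

$$\mathfrak R_n(d,K)=\begin{cases}\tilde\Theta(d\sqrt n),&1\le K\le d^{1/2},\\ \tilde\Theta\big((dK)^{2/3}\sqrt n\big),&d^{1/2}\le K\le d^{4/5},\\ \tilde\Theta(K^{3/2}\sqrt n),&d^{4/5}\le K\le d.\end{cases}$$

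*The first two rates also hold for oblivious adversaries. In the third regime, revealing $A$ to the learner does not change the rate.*

*Proof.* Combine Theorems 1 and 2. If $K<8$, then $(dK)^{2/3}\le4d$. If $K<b^6$, then $K^{3/2}\le b^3d$. So part 1 of Theorem 2 covers the cases excluded from parts 2 and 3. ∎

## IV. Conclusion

We determined, up to logarithmic factors, how the minimax regret of convex bandits on an ellipsoid depends on the dimension and the hidden rank. The upper bound aligns Gaussian exploration with a low-dimensional sensitive subspace. That subspace need not contain the rows of $A$. It suffices that the residual sensitivity is unpredictable, because the curvature it causes is then informative.

Several questions remain. The policy comes from minimax duality and is not computationally efficient. The feasibility of the Gaussians uses the geometry of the ball, so other convex bodies need a further argument. For $K>d^{4/5}$, our bounds for oblivious adversaries leave a gap between $(dK)^{2/3}\sqrt n$ and $K^{3/2}\sqrt n$. Finally, against adaptive adversaries we have not treated the stronger notion of regret with the maximum over $z$ inside the expectation.

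## Appendix: Proofs of Main Results

### A. Proof of Lemma 1

Let $\eta=n^{-2}$, and let $\psi$ be convex and $[0,1]$-valued on the unit ball of $\mathbb R^K$. On that ball, $\psi^\circ(y)=\psi((1-\eta)y)$ is $\eta^{-1}$-Lipschitz and satisfies $\psi^\circ\le\psi+\eta$.

Extend $\psi^\circ$ to a convex $\eta^{-1}$-Lipschitz function on $\mathbb R^K$, convolve with $\mathcal N(0,\eta^4I/d)$, and divide by $1+\eta$. The result has Hessian norm at most $\sqrt d\,\eta^{-3}\le\Lambda$, so it is regular. It is within $2\eta$ of $\psi^\circ$ on the ball. By the Arzelà–Ascoli theorem, one finite family of regular functions contains, for every $\psi$, a member $\tilde\psi$ within $3\eta$ of $\psi^\circ$ on the ball.

Let $\mathcal Z\subset(1-\eta^2/2)\mathcal B$ be an $\eta^2$-net of $\mathcal B$, and write $[x]$ for a nearest point of $\mathcal Z$. Let $\mathcal A$ be an $\eta^2$-net, in spectral norm, of the matrices with orthonormal rows. Volume bounds give the required cardinalities. If $\tilde A\in\mathcal A$ is nearest to $A$, then for $x,z\in\mathcal B$,

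$$\big|f_t((1-\eta)[x])-\tilde\psi_t(\tilde Ax)\big|\le5\eta,\qquad \tilde\psi_t(\tilde A[z])\le f_t(z)+6\eta. \tag{8}$$

Consider the finitely many environments whose rule maps $([X_s])_{s<t}$ into the finite family. The regret vectors of randomized policies form a convex set. By the minimax theorem, one policy has regret at most $\mathcal R+1$ in all of these environments.

In the original game, play $(1-\eta)[X_t]$ when this policy proposes $X_t$, and give it a Bernoulli variable whose mean is the observed loss. Any adversary and comparator induce one of the environments above. By (8), the two interactions can be coupled to agree except with probability $5n\eta$. So the original regret is at most $\mathcal R+1+Cn^2\eta$. ∎

### B. Proof of Lemma 2

Put $F(G)=f(\mu+SG)$, and define

$$T=\operatorname{Tr}\nabla^2F(G),\qquad B=f(z)-F(G)-\langle\nabla F(G),y-G\rangle .$$

Regularity gives $0\le T\le\Lambda$ and $0\le B\le\frac\Lambda2(2+\|SG\|)^2$. Hence $\mathbb E(T+B)^2\le C\Lambda^2$. Gaussian integration by parts gives

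$$\mathbb E(T+B)=f(z)-\gamma f-\langle g(f),y\rangle+2\operatorname{Tr}H(f). \tag{9}$$

Next, $\nabla_GB=-\nabla^2F(G)(y-G)$. Also $\mathbb E[\nabla^2F(G)G]=\mathbb E\nabla_GT=\mathbb E[GT]$. Therefore $\mathbb E[GB]=-H(f)y+\mathbb E[GT]$, and

$$\begin{aligned}w^TH(f)y&=\mathbb E[\langle w,G\rangle(T-B)]\\&\le b\,\mathbb E(T+B)+\mathbb E\big[(|\langle w,G\rangle|-b)_+(T+B)\big].\end{aligned}$$

By Cauchy–Schwarz, the last term is at most $C\Lambda e^{-b^2/4}=C\Lambda\delta^2$. Divide by $b$ and substitute (9). ∎

### C. Proof of Lemma 3

*Existence and item 1.* Fix the labeling, and fix $(U,u)$ for a label of positive mass. Direct minimization over $p,c,\Gamma,\sigma$ gives the values in item 1, and the minimum is continuous in $U$. There are finitely many choices of $\iota$, $k$ and $u$. For each, the admissible matrices $U$ form a compact set. So a minimizer exists.

*Range.* Since $y-\log y\ge1$ for $y>0$, all four terms of (4) are nonnegative, and

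$$\ell_{\mathfrak m}(z,A)\ge k+\|u-c\|_\Gamma^2. \tag{10}$$

The trivial model costs at most $8LK(2+L)+8LK(1+L)\le D$. Hence $2D\le\Phi\le3D$.

*Mass of the last label.* Fix $i\le M$. Give label $i$ to all points with $\iota\ge i$, and make $\mathfrak m_i$ trivial. The expected description cost rises by at most $D\,\mathbb P(\iota\ge i)$. The expected label cost falls by at least $2D\,\mathbb P(\iota>i)$. Optimality gives $\mathbb P(\iota>i)\le\frac12\mathbb P(\iota\ge i)$, so $q_{M+1}\le2^{-M}\le1/n$.

*Item 2.* Moving a point $z$ of positive mass to label $M+1$ cannot lower the cost. Thus $\mathbb E[\ell_{\mathfrak m_i}(z,A)\mid z]\le D+2DM\le\rho^2$. Now apply (10).

*Item 3.* Let $w$ be a unit vector in the range of $\Pi$. Enlarge $\mathfrak m_i$ as follows:

- append $w$ to $U$, and a rounding of $\langle w,z\rangle$ to $u$;
- multiply $p$ by the uniform law on the new grid coordinate;
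- append $0$ to $c$ and a diagonal entry $1$ to $\Gamma$, and keep $\sigma$.

The first two terms of (4) rise by at most $\log(3/\delta)+1+\delta^2+L\le2L$. The third falls by $8LK\langle w,v\rangle^2/\sigma^2$. By the matrix determinant lemma, the fourth changes by

$$8L\log(1-w^TQ_Aw)\le-8L\,w^TQ_Aw .$$

Optimality therefore gives

$$\frac K{\sigma^2}\,\mathbb E_i\langle w,v\rangle^2+\mathbb E_i\,w^TQ_Aw\le\frac14 ,$$

which proves item 3.

*Inequality (6).* To bound $\Phi(\nu')$, keep the labeling and all model parameters, except that each $p$ becomes the new conditional law of $u$. Since $\mathbb E[\nu'\mid X_t=x]=\nu$, only the first term of (4) changes in expectation. It goes from the conditional entropy of $u$ given $\iota$ to the conditional entropy given $(\iota,Y_t)$. The difference is the left side of (6). ∎

### D. Proof of Lemma 4

Fix a label $i\le M$ with $q_i>0$. Write $f_i=\mathbb E_if_t$ and $\hat z=Uu+v$. Then $\mathbb E_i\hat z=\mu$ and $\|\hat z-z\|\le\delta\sqrt d$, so $\|\hat z\|\le1-\delta$.

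**Step 1: The Gaussians fit in the ball.** Let $a=1-\|\mu\|^2\ge\delta$. Since $\|\hat z\|\le1$,

$$\operatorname{Tr}\operatorname{Cov}_i(u)+\operatorname{Tr}\operatorname{Cov}_i(v)\le a .$$

Item 3 of Lemma 3 gives $\|\mathbb E_iv\|^2\le\sigma^2/4$. Thus $\sigma^2\le a+\sigma^2/4+\delta^2$, which implies

$$\sigma^2\le3a,\qquad 1-\|c\|^2=a+\|\mathbb E_iv\|^2\le2a .$$

The variable $\xi=\langle c,u-c\rangle$ has mean zero and is at most $1-\|c\|^2$. So $\mathbb E_i|\xi|\le4a$. With $\omega=\|c\|_{\Gamma^{-1}}$, item 2 gives $|\xi|\le\rho\omega$. By item 1,

$$\omega^2\le\mathbb E_i\xi^2+\delta^2\le4a\rho\omega+\delta^2,$$

so $\omega\le5a\rho$. Using also $k\le\rho^2$, we obtain for $\tau\le1$

$$(16b)^2\|S_\tau\mu\|^2\le28a^2,\qquad (16b)^2\|S_\tau\|_F^2\le\frac{a+k\delta^2}{\rho^2}+\sigma^2\le5a .$$

In particular, $\|S_\tau\|_F\le1$. By Gaussian concentration, except with probability $2e^{-b^2/2}$,

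$$\langle\mu,S_\tau G\rangle\le b\|S_\tau\mu\|\le\frac a3,\qquad \|S_\tau G\|^2\le(1+b)^2\|S_\tau\|_F^2\le\frac a3 .$$

On this event $\|\mu+S_\tau G\|^2\le1$. Hence

$$\gamma_\tau(\mathbb R^d\setminus\mathcal B)\le2\delta^4. \tag{11}$$

**Step 2: Perturbation at the small scale.** In this step, $g$ and $H$ refer to $\gamma_r$. Decompose $y=S_r^{-1}(\hat z-\mu)$ as $y_1+y_2$, where

$$y_1=16b\rho\,U\Gamma^{1/2}(u-c),\qquad y_2=\frac{16b\sqrt d}{r\sigma}(v-\mathbb E_iv).$$

Both parts have mean zero. Lemma 3 and the identity $d/(Kr^2)=Kr$ give

$$\|y_1\|\le\kappa,\qquad \mathbb E_iy_1y_1^T=16b\kappa\,U(I-\delta^2\Gamma)U^T, \tag{12}$$

$$\mathbb E_i\|y_2\|^2\le\frac{256b^2d}{r^2},\qquad \mathbb E_iy_2y_2^T\preceq64b^2Kr\,\Pi\preceq2b\kappa\,\Pi. \tag{13}$$

Apply Lemma 2 to $f_z$ at the point $\hat z$ with $w=y_1/\kappa$, and average over $z$. Write $h_z=f_z-f_i$ and $\bar H=H(f_i)$. Since $\mathbb E_iy=0$, $\mathbb E_ih_z=0$ and $|f_z(\hat z)-f_z(z)|\le\Lambda\delta\sqrt d$,

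$$\gamma_rf_i-\mathbb E_if_z(z)\le\Big[2\operatorname{Tr}\bar H-\frac{\mathbb E_i\,y_1^T\bar Hy}{b\kappa}\Big]+E_1+E_2+O(n^{-2}), \tag{14}$$

where

$$E_j=-\mathbb E_i\Big[\langle g(h_z),y_j\rangle+\frac{y_1^TH(h_z)y_j}{b\kappa}\Big].$$

The vector $y_1$ is a function of $u$. So in $E_1$ we may replace $h_z$ by $\mathbb E_i[h_z\mid u]=f_{i,u}-f_i$. For $E_2$, note that $\iota$ is a function of $z$, so $q_i\mathbb E_ih_z^2\le V_2$. By (2), (12), (13) and Cauchy–Schwarz,

$$E_1\le3\kappa\sqrt{\frac{\gamma_rV_1}{q_i}},\qquad E_2\le\frac{48b\sqrt d}{r}\sqrt{\frac{\gamma_rV_2}{q_i}}. \tag{15}$$

Since $\bar H\succeq0$, we have $y_1^T\bar Hy\ge\frac12y_1^T\bar Hy_1-\frac12y_2^T\bar Hy_2$. Then (12) and (13) give

$$\frac{\mathbb E_i\,y_1^T\bar Hy}{b\kappa}\ge8\operatorname{Tr}(U^T\bar HU)-8\delta^2\operatorname{Tr}(\Gamma U^T\bar HU)-\operatorname{Tr}(\Pi\bar H).$$

By the definition of $S_r$, $\operatorname{Tr}(\Gamma U^T\bar HU)\le d\Lambda$. The bracket in (14) is therefore at most

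$$3\operatorname{Tr}(\Pi\bar H)+O(n^{-2}). \tag{16}$$

Only curvature outside the sensitive subspace remains.

**Step 3: Transfer to the large scale.** Let $\varphi(\tau)=\gamma_\tau f_i$, and let $H_\tau$ denote the operator $H$ for $\gamma_\tau$. The function $\varphi$ is convex because $S_\tau$ is affine in $\tau$. Integration by parts gives

$$\tau\varphi'(\tau)=\operatorname{Tr}(\Pi H_\tau(f_i))\ge0 .$$

Consequently,

$$\operatorname{Tr}(\Pi\bar H)=r\varphi'(r)\le r\varphi'(1),\qquad \pi_if_i-\gamma_rf_i=\frac r2\big[\varphi(1)-\varphi(r)\big]\le\frac r2\varphi'(1). \tag{17}$$

**Step 4: The rank-$K$ argument.** The function $f_{z,A}$ depends on $x$ only through $Ax$. Hence

$$\Pi H_1(f_{z,A})\Pi=\Pi A^TNA\Pi\qquad\text{for some }0\preceq N\preceq\Lambda I_K .$$

By (3), $\operatorname{Tr}((\Pi-Q_A)H_1(f_{z,A}))\le K\Lambda\delta^2$. Since $f_i=\mathbb E_if_{z,A}$,

$$\begin{aligned}\varphi'(1)&\le\mathbb E_i\operatorname{Tr}\big(Q_AH_1(f_i)\big)+\mathbb E_i\operatorname{Tr}\big(Q_AH_1(f_{z,A}-f_i)\big)+K\Lambda\delta^2\\&\le\tfrac14\varphi'(1)+\sqrt{2K\,\gamma_1V_3/q_i}+K\Lambda\delta^2 .\end{aligned}$$

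The second line uses item 3 of Lemma 3, the bound $\|Q_A\|_F\le\sqrt K$, inequality (2), and $q_i\mathbb E_i(f_{z,A}-f_i)^2\le V_3$. Thus

$$\varphi'(1)\le2\sqrt{K\,\gamma_1V_3/q_i}+O(n^{-2}). \tag{18}$$

**Step 5: Combining the labels.** We mix the exploration distributions as in [5]. As measures, $\gamma_r\le2\pi_i$ and $\gamma_1\le(2/r)\pi_i$. Also $\pi_i(\bar f-f_i)\le\sqrt{\pi_iV_2/q_i}$. Combining these facts with (14)–(18),

$$q_i\big[\pi_i\bar f-\mathbb E_if_z(z)\big]\le C\sqrt{q_i\,\pi_iV}+O(q_in^{-2}).$$

Let $\pi_{M+1}$ be the point mass at $0$, and put $\pi=\sum_iq_i\pi_i$. The last label contributes at most $1/n$. Cauchy–Schwarz over the other labels gives

$$\pi\bar f-\mathbb Ef_t(z)\le C\sqrt{M\,\pi V}+C/n .$$

It remains to account for samples outside $\mathcal B$. Regularity gives $|\bar f(x)|\le\Lambda(1+\|x\|)$ and $V(x)\le Cn^{17}(1+\|x\|)^2$. By (11) and Cauchy–Schwarz, replacing these samples by $0$ changes $\pi\bar f$ and $\pi V$ by $O(n^{-23})$. Finally, $X_t$ is independent of the environment given the past, so $\mathbb Ef_t(X_t)=\mathbb E\bar f(X_t)$. ∎

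### E. Proof of Theorem 1

First let $K\ge\sqrt d$, and fix a finite game. Write $V_{j,t}$ for the function $V_j$ in round $t$. By (1), (6) and the range of $\Phi$,

$$\mathbb E\sum_tV_{1,t}(X_t)\le D/2 .$$

By (1) and the chain rule for mutual information, applied to $z$ and to $(z,A)$,

$$\mathbb E\sum_tV_{2,t}(X_t)\le CdL,\qquad \mathbb E\sum_tV_{3,t}(X_t)\le CdKL .$$

Lemma 4 and Cauchy–Schwarz bound the Bayesian regret by

$$C\sqrt{nM\big(\kappa^2D+b^2d^2L/r^2+rdK^2L\big)}+C .$$

Here $M\kappa^2D\le CK^3L^{10}$ and $d^2/r^2=rdK^2=(dK)^{4/3}$. Lemma 1 gives the claim.

If $K<\sqrt d$, apply the result with $K'=\lceil\sqrt d\rceil$. Then $(dK')^{2/3}+K'^{3/2}\le Cd$. ∎

### F. Proof of Theorem 2

Each construction draws convex functions $h_t$ of rank at most $K$, and independent standard Gaussians $\xi_t$. The adversary plays

$$f_t=\frac12+\frac{h_t+\xi_t}{4b}.$$

From the first round in which $\sup_{\mathcal B}|h_t|>1$ or $|\xi_t|>b$, it plays the constant $1/2$ instead. Until then, the learner effectively observes $Y_t=h_t(X_t)+\xi_t$.

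We analyze the unstopped process, extending the learner's policy arbitrarily to all real observations, and then account for stopping. A lower bound on the average regret yields a deterministic adversary and comparator with the same bound. Below, $\mathcal F_t$ is the history through round $t$, and $c_0$ is a sufficiently small universal constant.

**1) The linear term.** Let $\theta\sim\mathcal N(0,I/d)$, $\varepsilon=c_0d/\sqrt n$, and $h_t(x)=-\varepsilon\langle\theta,x\rangle$. The posterior is Gaussian with covariance at most $I/d$. The trace of this covariance falls by at most $\varepsilon^2/d^2$ per round. Hence $\mathbb E\|\mathbb E[\theta\mid\mathcal F_n]\|^2\le c_0^2$.

Since $\mathbb E\|\theta\|\ge\sqrt{2/\pi}$, the regret for $(h_t)$ against $z=\theta/\|\theta\|$ is at least $n\varepsilon(\sqrt{2/\pi}-c_0)$. Stopping is treated at the end of part 2.

**2) The middle term.** Let $k=\lfloor K/2\rfloor\ge4$ and $d_1=d-k\ge d/2$. Write $x=(x_1,x_2)\in\mathbb R^{d_1}\times\mathbb R^k$. Draw $\theta\sim\mathcal N(0,I/d_1)$ and, independently, $W\in\mathbb R^{k\times d_1}$ with independent $\mathcal N(0,1/k)$ entries. Set

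$$\beta=(d/K^2)^{1/3},\qquad \varepsilon=\frac{c_0(dK)^{2/3}}{\sqrt n},\qquad R(x)=\frac{\|Wx_1-x_2\|}{\beta},$$

$$h_t(x)=h(x)=\varepsilon\log\big(e^{-4\langle\theta,x_1\rangle}+e^{R(x)-4}\big).$$

This function is convex and has rank at most $k+1\le K$.

*The comparator.* Let $z$ be the unit vector along $(\theta,W\theta)$. Then $R(z)=0$ and $\langle\theta,z_1\rangle=\|\theta\|(1+\chi)^{-1/2}$, where $\chi=\|W\theta\|^2/\|\theta\|^2$ has mean one and is independent of $\theta$. Also

$$\mathbb E\min\{\|\theta\|,1\}\ge1-\tfrac12\mathbb E\big|\|\theta\|^2-1\big|\ge1-\tfrac12\sqrt{2/d_1}\ge0.64 .$$

Jensen's inequality gives $\mathbb Eh(z)\le\varepsilon(\log2-4\cdot0.64/\sqrt2)\le-\varepsilon$.

Suppose, for a contradiction, that $\mathbb E\sum_th(X_t)\le-n\varepsilon/2$. The bounds $h\ge\varepsilon(R-4)$ and $h\ge-4\varepsilon\langle\theta,x_1\rangle$ then give

$$\mathbb E\sum_tR(X_t)\le4n,\qquad \mathbb E\|\mathbb E[\theta\mid\mathcal F_n]\|^2\ge\frac1{64}. \tag{19}$$

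*Fisher matrices.* Let $s_t^\theta\in\mathbb R^{d_1}$ and $s_t^W\in\mathbb R^{k\times d_1}$ be the gradients of the joint log posterior density given $\mathcal F_t$, evaluated at the true parameters. This density is locally Lipschitz with Gaussian tails, which justifies the integrations by parts below. Define

$$J_t^\theta=\frac1{d_1}\mathbb E\big[s_t^\theta(s_t^\theta)^T\mid\mathcal F_t\big],\qquad J_t^W=\frac1{k^2}\mathbb E\big[(s_t^W)^Ts_t^W\mid\mathcal F_t\big].$$

Both equal $I_{d_1}$ at $t=0$. In round $t$, each gradient changes by $\xi_t$ times the corresponding parameter gradient of $h(X_t)$. Write $X_t=(x_1,x_2)$ and $R=R(X_t)$, and let $\mathbb E'$ denote expectation given $(\mathcal F_{t-1},X_t)$. Then

$$\mathbb E'J_t^\theta=J_{t-1}^\theta+\frac{16\varepsilon^2\,\mathbb E'P^2}{d_1}x_1x_1^T,\qquad \mathbb E'J_t^W\preceq J_{t-1}^W+\frac{\varepsilon^2}{\beta^2k^2}x_1x_1^T. \tag{20}$$

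Here $P\le\min\{1,e^{4\|\theta\|+4-R}\}$ is the relative weight of the first exponential in $h(X_t)$.

*A Hardy inequality.* Let $\omega^2=x_1^T(I+J_{t-1}^W)^{-1}x_1\le1$. We claim that

$$\omega^2\,\mathbb E'\frac1{1+R^2}\le4\beta^2. \tag{21}$$

This is trivial if $x_1=0$. Otherwise let $a=\omega^{-2}(I+J^W_{t-1})^{-1}x_1$. Then $\langle a,x_1\rangle=1$ and $a^TJ_{t-1}^Wa\le\omega^{-2}$.

Put $Z=Wx_1-x_2$ and $\zeta=(\|Z\|^2+\beta^2)^{-1}$. The vector field $W\mapsto\zeta Za^T$ has divergence at least $(k-2)\zeta$. Integration by parts and Cauchy–Schwarz give

$$(k-2)\,\mathbb E'\zeta\le-\mathbb E'\big[\zeta Z^Ts_{t-1}^Wa\big]\le\frac k\omega\sqrt{\mathbb E'\zeta}.$$

Since $k\ge4$, this proves (21).

Jensen's inequality and the bound on $P$ now yield

$$\omega^2\le\omega\le2\beta(1+\mathbb E'R),\qquad \omega^2\,\mathbb E'P^2\le C\beta^2+\mathbb E'\mathbf 1\{\|\theta\|>2\}. \tag{22}$$

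By Chebyshev's inequality, $\mathbb P(\|\theta\|>2)\le1/d\le\beta^2$.

*The contradiction.* Let $\alpha=1/512$ and $J_t=J_t^\theta+\alpha(I+J_t^W)$. Then $x_1^TJ_{t-1}^{-1}x_1\le\omega^2/\alpha$. Concavity of $\log\det$, together with (19), (20) and (22), gives

$$\mathbb E\log\det J_n\le2\alpha d_1+\frac{10n\varepsilon^2}{\beta k^2}+\frac{Cn\varepsilon^2\beta^2}{d_1}\le(2\alpha+Cc_0^2)\,d_1 .$$

The Cramér–Rao inequality gives $\operatorname{Cov}(\theta\mid\mathcal F_n)\succeq(d_1J_n^\theta)^{-1}\succeq(d_1J_n)^{-1}$. Using $1/y\ge1-\log y$,

$$\mathbb E\|\mathbb E[\theta\mid\mathcal F_n]\|^2=1-\mathbb E\operatorname{Tr}\operatorname{Cov}(\theta\mid\mathcal F_n)\le\frac{\mathbb E\log\det J_n}{d_1}\le2\alpha+Cc_0^2 .$$

For small $c_0$, this contradicts (19). So the regret for $h$ is at least $n\varepsilon/2$.

*Stopping.* Since $n\ge d^4$,

$$\sup_{\mathcal B}|h|\le Cc_0n^{-1/12}\big(1+\|\theta\|+\sqrt{k/d}\,\|W\|\big).$$

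The bracket is sub-Gaussian with universal constants. The same bound holds in part 1 without $W$. In both parts, stopping has probability $O(n^{-4})$, so by Cauchy–Schwarz it changes the expected regret by $O(1/n)$. Dividing by $4b$ proves parts 1 and 2.

**3) The last term.** The losses depend only on the first $K$ coordinates, so we work in $\mathbb R^K$. Let

$$\theta\sim\mathcal N\big(0,I/(4K)\big),\qquad \beta=\frac b{\sqrt K},\qquad \varepsilon=\frac{c_0K}{\beta\sqrt n}.$$

The assumption $K\ge b^6$ gives $\beta^2\le10^{-4}$. For a center $m_t$ determined by the past, define

$$\lambda_t(x)=-32\langle\theta-m_t,x-m_t\rangle,\qquad R_t(x)=\|x-m_t\|/\beta,$$

$$R_t^\theta(x)=\max\big\{\langle w,x-m_t\rangle/\beta:\ \|w\|\le1,\ \langle w,\theta-m_t\rangle\le\beta\big\}.$$

The convex loss and its linearization are

$$h_t=\varepsilon\log\big(e^{\lambda_t}+e^{R_t^\theta-3}\big),\qquad \hat h_t=\varepsilon\log\big(1+e^{R_t-3}\big)+\frac{\varepsilon\lambda_t}{1+e^{R_t-3}} .$$

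*The linear model.* First suppose that $Y_t=\hat h_t(X_t)+\xi_t$, and define $m_t$ recursively as the posterior mean of $\theta$ before round $t$. This makes $m_t$ a fixed function of the history. The actual adversary uses the same function, which it can evaluate because it knows the past actions and losses.

In the linear model, the observation is affine in $\theta$ with a known coefficient vector of norm at most $C\varepsilon\beta$. So the posterior is Gaussian with covariance at most $I/(4K)$. The trace of this covariance falls by at most $C\varepsilon^2\beta^2/K^2$ per round. Hence $\mathbb E\|m_n\|^2\le Cc_0^2$.

Let $\mathcal E$ be the event that $3/8\le\|\theta\|\le1$ and that, for every $t\le n$, both $\|m_t\|\le1/8$ and

$$|\langle\theta-m_t,X_t-m_t\rangle|\le\beta\|X_t-m_t\|. \tag{23}$$

In each round, (23) fails with probability at most $2e^{-2b^2}$. With the inequalities of Chebyshev and Doob, this gives $\mathbb P(\mathcal E)\ge0.97$ in the linear model.

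*Comparison with the actual model.* Suppose (23) holds. At $X_t$ we then have $R_t^\theta=R_t$ and $|\lambda_t|\le32\beta^2R_t\le R_t/2$. Taylor's theorem in $\lambda_t$ gives

$$|h_t(X_t)-\hat h_t(X_t)|\le\varepsilon\lambda_t^2e^{|\lambda_t|-R_t+3}\le C\varepsilon\beta^4 .$$

Consider a hybrid model whose mean is $h_t(X_t)$ when (23) holds and $\hat h_t(X_t)$ otherwise. Its Kullback–Leibler divergence from the linear model is at most

$$Cn\varepsilon^2\beta^8=Cc_0^2b^6/K\le Cc_0^2 .$$

The hybrid and actual models agree until (23) first fails, so they give $\mathcal E$ the same probability. By Pinsker's inequality, $\mathcal E'=\mathcal E\cap\{\max_t|\xi_t|\le b\}$ has probability at least $0.9$ in the actual model.

*The regret.* Let the adversary also stop as soon as $\|\theta\|>1$ or $\|m_t\|>1/8$. Before that, $\sup_{\mathcal B}|h_t|\le C\varepsilon/\beta\le1$, because $n\ge d^4$. So it never stops on $\mathcal E'$. Take $z=\theta$ if $\|\theta\|\le1$, and $z=0$ otherwise.

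On $\mathcal E'$ we have $\lambda_t(\theta)\le-2$ and $R_t^\theta(\theta)\le1$, so $h_t(\theta)\le\varepsilon(\log2-2)$. Also

$$h_t(X_t)\ge\varepsilon\max\{-32\beta^2R_t,\ R_t-3\}\ge-0.1\varepsilon .$$

Each round therefore contributes at least $\varepsilon/(4b)$ to the regret on $\mathcal E'$.

On every outcome, $h_t\ge-3\varepsilon$ and $h_t(\theta)\le\varepsilon$, and stopped rounds contribute zero. So each round contributes at least $-4\varepsilon/(4b)$. The expected regret is at least

$$\frac{(0.9-0.4)\,n\varepsilon}{4b}=\frac{c_0K^{3/2}\sqrt n}{8b^2}.$$

This proves part 3. ∎

## References

[1] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," in *Proc. NeurIPS*, 2004.

[2] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[3] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *Proc. COLT*, 2015.

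[4] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," in *Proc. STOC*, 2017.

[5] T. Lattimore, "Improved regret for zeroth-order adversarial bandit convex optimisation," *Mathematical Statistics and Learning*, 2020.

[6] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

[7] N. Rajaraman and Y. Han, "The price of hidden curvature: Improved lower bounds for bandit convex optimization," arXiv:2607.18652, 2026.

[8] L. He and L. Zhang, "Efficient algorithms for bandit convex optimization on general convex bodies," arXiv:2612.04942, 2026, Sec. 2.3.

[9] A. Bakhtiari, T. Lattimore, and C. Szepesvári, "Thompson sampling for bandit convex optimisation," in *Proc. COLT*, 2025.

[10] T. Lattimore, "Minimax regret for bandit convex optimisation of ridge functions," arXiv:2106.00444, 2021.

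[11] A. Saha, N. Natarajan, P. Netrapalli, and P. Jain, "Optimal regret algorithm for pseudo-1d bandit convex optimization," in *Proc. ICML*, 2021.

[12] "On the hidden geometry and minimax regret in stochastic bandit convex optimization," arXiv:2612.50388.

[13] Z. Liang, X. Yi, Q. Wen, and S. Jin, "PAC-Bayesian adversarially robust generalization for message passing graph neural networks: A sensitivity analysis," arXiv preprint, June 2026.

[14] X. Yi, G. Jin, X. Huang, and S. Jin, "Towards a unified PAC-Bayesian framework for norm-based generalization bounds," arXiv:2601.08100, 2026.

[15] D. Russo and B. Van Roy, "Learning to optimize via information-directed sampling," in *Proc. NeurIPS*, 2014.

[16] T. Lattimore and C. Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring," in *Proc. COLT*, 2019.

[17] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," in *Proc. COLT*, 2023.

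[18] V. Dani, T. Hayes, and S. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. COLT*, 2008.
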